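\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pw}{\pi_{\mathrm w}}
\newcommand{\pb}{\pi_{\mathrm b}}
\newcommand{\rr}{\mathfrak r}

\begin{document}
\title{Random feature neural networks learn Black-Scholes type PDEs with unbounded payoffs and small volatility}
\author{Claude}
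\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonon proved that random feature neural networks learn Black-Scholes type PDEs without the curse of dimensionality when the payoff is integrable in the log-prices and the volatility exceeds a threshold. His hypotheses force the solution to be exponentially small in the dimension $d$. We remove both of them. With independent Cauchy hidden weights, rainbow and basket options in diversified exponential L\'evy models are learnt, in mean square on a cube, at a cost polynomial in $d$ and $1/\varepsilon$, however small the volatility. For arbitrary square-integrable payoffs, the logarithm of the optimal width has order $\ell\log(2+d/\ell)$, where $\ell=\log(1/\varepsilon)$. The change of sampling distribution is necessary: no rotation-invariant distribution gives a polynomial bound for the max-call option. For integrable payoffs and the original distribution we determine the sharp volatility threshold.
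\end{abstract}

\section{Introduction}

The price of an option on $d$ assets solves a Kolmogorov equation in $d$ space variables. Deep neural networks can express many such solutions with polynomially many parameters \citep{GHJW,EGJS}, and empirical risk minimizers need only polynomially many samples \citep{BGJ}. These results do not bound the cost of finding the network. In a random feature neural network \citep{RR} the hidden layer is sampled once and never trained. Training is then a convex problem and the whole error can be analysed.

\citet{Gonon} carried out this analysis for exponential L\'evy models, with hidden weights drawn from a multivariate $t$-distribution. Let $u_d$ be the solution, $\varphi_d$ the payoff, $\Sigma^d$ the diffusion matrix and $T$ the maturity. His Theorem~3.6 (we use the numbering of the arXiv version) approximates $u_d(T,\exp(\cdot))$ on $[-M,M]^d$ with $N$ nodes and uniform error $C_0d^{\mathfrak p}N^{-1/2}$, provided that
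\begin{equation}\label{eq:old}
\|\varphi_d\circ\exp\|_{L^1(\R^d)}\le cd^p,\qquad
\tfrac12\,\xi\cdot\Sigma^d\xi\ge C\|\xi\|^2,\qquad CT>\frac1{2^{3/2}\pi}.
\end{equation}
His learning bounds for these PDEs rest on the same hypotheses. The first condition excludes calls and puts. For $T=1$ the other two require volatilities above $47\%$. Together they imply $\sup|u_d(T,\cdot)|\le cd^p2^{-d/4}$, see Remark~\ref{rem:small}. On the basis of an experiment with a max-call option, \citet[Section~5.3]{Gonon} suggested that the bounds survive without integrability and without the threshold.

Later work extended the random feature approach to Sobolev norms \citep{DMSW}, to Banach spaces \citep{NS} and to stochastic control \citep{HFG}. The constants there are controlled by Fourier, Sobolev or Barron-type norms of the target, and the application to the heat equation in \citet{NS} again needs a quantitative condition on the data. For general $1$-Lipschitz targets in high dimension, \citet{HSSV} obtain a logarithm of the width of order $\varepsilon^{-2}\log(2+d\varepsilon^2)$. To our knowledge, the question raised by Gonon has remained open.

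This article answers it. The main result is Theorem~\ref{thm:main}, and there are four contributions.

Firstly, we draw the entries of the hidden weights independently from the Cauchy distribution and prove an error bound $C_0d^{\mathfrak p}N^{-\rr}$ for \emph{every} $C>0$. It covers payoffs that depend on a fixed number of best-performing assets and, if the assets share a Gaussian factor, payoffs that depend on a basket with comparable weights. The payoffs may be unbounded and discontinuous. The model has to be diversified in a sense that holds for sector models with arbitrary jumps and for Black-Scholes models with well-conditioned covariance. For the max-call of Gonon's experiment, $\rr$ can be taken arbitrarily close to $1/2$ unless $\log N$ is of order $d$.

Secondly, we drop all structural assumptions. For every square-integrable payoff and every $C>0$, relative accuracy $\varepsilon=e^{-\ell}$ is reached with $\log N=O(\ell\log(2+d/\ell))$. No distribution of the hidden weights improves this order. Gonon's distribution achieves $\log N=O(\ell\log(2d))$.

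Thirdly, we show that the polynomial bound is \emph{false} for Gonon's distribution. With any rotation-invariant weights, the max-call needs superpolynomially many nodes at accuracy $d^{-2}$ (Theorem~\ref{thm:rot}).

Finally, we keep Gonon's network, norm and rate, replace the last condition in \eqref{eq:old} by $CT\ge1/(4\pi)$, and show that this constant is sharp.

All upper bounds lead to learning guarantees for one pass of stochastic gradient descent. In the first two results the error is measured in mean square for the uniform distribution on the cube, as in Gonon's experiment. This is weaker than the uniform norm. For general payoffs some such restriction is unavoidable (Remark~\ref{rem:design}).

The proofs rest on two estimates. A rank argument shows that interactions among $j$ assets contribute about $\binom dj^{-\beta}$ to the variance of the price, for some $\beta>0$. Cauchy weights reproduce such interactions at a cost of about $\binom dj$. We also use several existing ideas. Importance sampling of ReLU representations comes from \citet{GGO} and \citet{Gonon}. The link between Cauchy features, the Laplace kernel and mixed Sobolev spaces is in \citet{RR} and \citet{LNS}, and product weights go back to \citet{SW}. \citet{HSSTTW} and \citet{PW} adapt random features to functions that are assumed to have low interaction order. Polynomial approximation of Gaussian convolutions, as in Lemma~\ref{lem:legendre}, is known in related settings; see Appendix~H of arXiv:2612.27425, which credits Bizeul and Klartag. Our lower bounds use the dimension counting and symmetry arguments of \citet{Barron}, \citet{YS} and \citet{HSSV}. On the sphere, \citet{GMMM} showed that polynomially many isotropic features only fit polynomials of bounded degree. The additional difficulty here is that the cube is not rotation invariant.

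Section~\ref{sec:prelim} describes the networks. Section~\ref{sec:approx} proves the upper and lower approximation bounds. Section~\ref{sec:learn} treats training, and Section~\ref{sec:pde} combines the results and returns to the max-call example.

\subsection{Notation}
Fix $M>0$. Let $Q=[-M,M]^d$, let $\mu$ be the uniform distribution on $Q$, and let $X\sim\mu$ be independent of everything else. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mu'}$ for the norm of $L^2(\mu')$ and $\mathbf 1=(1,\dots,1)$. The exponential acts coordinatewise. The vector $Z$ is standard normal in $\R^d$ with density $\mathfrak g$, and $\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$ on $\R$. For $\alpha\in\N_0^d$ let $|\alpha|=\sum_i\alpha_i$ and $\supp\alpha=\{i:\alpha_i\neq0\}$.

The letter $K$ denotes a constant $\ge1$ that may change from line to line. It may depend on $M$, $\sigma$, the constants in the assumptions and the fixed exponents of a statement. It never depends on $d,N,n,\varepsilon$, on running indices, or on the particular payoff and model.

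\section{Random neural networks: preliminary results}\label{sec:prelim}

Let $A_1,\dots,A_N$ have density $\pw>0$ on $\R^d$ and let $B_1,\dots,B_N$ have density $\pb$ on $\R$, all of them independent. With $\varrho(z)=\max(z,0)$ put
\[
H_W(x)=\sum_{i=1}^NW_i\,\varrho(A_i\cdot x+B_i).
\]
As in \citet{Gonon}, $\pb$ decays at most polynomially. We write this as $\pb(b)\ge c_{\mathrm b}(1+|b|)^{3-2m}$ with $c_{\mathrm b}>0$ and an integer $m\ge3$. For $\pw$ we consider two conditions, with $c_{\mathrm w},\nu>0$ independent of $d$:
\begin{itemize}
\item[(T)] $\pw$ is at least $c_{\mathrm w}$ times the density of the multivariate $t_\nu(0,\mathrm I_d)$-distribution.
\item[(C)] $\pw(a)\ge c_{\mathrm w}\prod_{i=1}^d\mathfrak c(a_i)$, where $\mathfrak c(z)=1/(\pi(1+z^2))$.
\end{itemize}
Gonon's network satisfies (T). The equal mixture of the two distributions satisfies both conditions, so a single network achieves all upper bounds below. Condition (T) implies
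\begin{equation}\label{eq:tgauss}
\mathfrak g\le K\sqrt d\,\pw .
\end{equation}
Indeed, the ratio of $\mathfrak g$ to the $t_\nu$-density is maximal at $\|a\|^2=d$. With $z=(\nu+d)/2$ the maximum is $\Gamma(\nu/2)(2e/\nu)^{\nu/2}z^ze^{-z}/\Gamma(z)$, and $\Gamma(z)\ge z^{z-1/2}e^{-z}$.

Put $\omega_i=M\|A_i\|_1+|B_i|$, which bounds the $i$-th feature on $Q$. For a probability measure $\mu'$ on $Q$ define
\[
\Ec_N(H;\mu')=\inf_W\E\Big[\|H_W-H\|_{\mu'}^2+\sum_{i=1}^N\omega_i^2W_i^2\Big],\qquad \Ec_N(H)=\Ec_N(H;\mu),
\]
where $W$ runs over the $\sigma(A,B)$-measurable vectors. This quantity bounds the mean square approximation error. The second term will control gradient descent. The next result is a variant of \citet[Theorem~2.1]{Gonon}.

\begin{proposition}\label{prop:sample}
Let $\psi\colon\R^d\times\R\to\R$ be measurable and $C^2$ in the second variable. Suppose $|\partial_z^l\psi(a,z)|\le G(a)$ for $l=0,1,2$ and $|z|\le M\|a\|_1+1$, and
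\[
I=\int_{\R^d}(1+\|a\|_1)^{2m}\frac{G(a)^2}{\pw(a)}\,da<\infty .
\]
Let $F(x)=\int\psi(a,a\cdot x)\,da$ for $x\in Q$. Then there is a $\sigma(A,B)$-measurable $W$ with $\E[\sup_Q|H_W-F|]\le K\sqrt{dI/N}$. Moreover, for every probability measure $\mu'$ on $Q$ and every $H\in L^2(\mu')$,
\[
\Ec_N(H;\mu')\le\|H-F\|_{\mu'}^2+KI/N .
\]
\end{proposition}

\begin{proof}
Fix a smooth $\chi$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. The function $\psi_a(z)=\psi(a,z)\chi(|z|-M\|a\|_1)$ has compact support, so $\psi_a(z)=\int\psi_a''(-b)\varrho(z+b)\,db$. Put
\[
f_i=\frac{\psi_{A_i}''(-B_i)}{\pw(A_i)\pb(B_i)},\qquad W_i=\frac{f_i}N .
\]
We have $|\psi_a''|\le KG(a)$, and $\psi_a''(-b)=0$ for $|b|>M\|a\|_1+1$. Hence $\E[f_1^2\omega_1^2]\le KI$. For $x\in Q$ the variable $H_W(x)$ has mean $F(x)$ and variance at most $\E[f_1^2\omega_1^2]/N=\E[\sum_i\omega_i^2W_i^2]$. This gives the bound on $\Ec_N$.

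Let $\epsilon_i$ be independent random signs. We use symmetrization and the contraction principle \citep[Theorem~4.12]{LT} for the contractions $t\mapsto\sign(f_i)\varrho(t)$. Each costs a factor $2$, so
\begin{align*}
\E\big[\sup_Q|H_W-F|\big]&\le\frac4N\,\E\Big[\sup_{x\in Q}\Big|\sum_i\epsilon_i|f_i|(A_i\cdot x+B_i)\Big|\Big]\\
&\le\frac4{\sqrt N}\Big(M\sum_{l=1}^d\E[f_1^2A_{1,l}^2]^{1/2}+\E[f_1^2B_1^2]^{1/2}\Big).
\end{align*}
By Cauchy-Schwarz the bracket is at most $((d+1)\E[f_1^2\omega_1^2])^{1/2}$.
\end{proof}

\section{Random neural network approximation bounds}\label{sec:approx}

\subsection{Bounds for convolutional functions}

Fix $\sigma>0$. Let $\Phi\colon\R^d\to\R$ be measurable and let
\[
H(x)=\E[\Phi(x+V)],\qquad V=\sigma Z+U,\qquad \Lambda_q=\E[|\Phi(X+V)|^q]^{1/q},
\]
where $U$ is an arbitrary random vector independent of $Z$. We start with integrable $\Phi$.

\begin{theorem}\label{thm:L1}
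Assume \textup{(T)} and $\Phi\in L^1(\R^d)$. There is a $\sigma(A,B)$-measurable $W$ with
\[
\E\big[\sup_Q|H_W-H|\big]\le Kd^{m+1}(2\pi\sigma^2)^{-d/2}\|\Phi\|_{L^1}N^{-1/2}.
\]
The same bound holds for $\Ec_N(H;\mu')^{1/2}$, for every probability measure $\mu'$ on $Q$.
\end{theorem}

\begin{remark}\label{rem:small}
The density of $V$ is at most $(2\pi\sigma^2)^{-d/2}$, so $\sup|H|\le(2\pi\sigma^2)^{-d/2}\|\Phi\|_{L^1}$. In a L\'evy model one can take $\sigma^2=2CT$. Then \eqref{eq:old} gives $2\pi\sigma^2>\sqrt2$ and $\sup|H|\le cd^p2^{-d/4}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:L1}]
Let $\hat\Phi(\xi)=\int\Phi(x)e^{-\mathrm i\xi\cdot x}dx$. Fourier inversion gives $H(x)=\int g(a)e^{\mathrm ia\cdot x/\sigma}da$ with $g(a)=(2\pi\sigma)^{-d}\hat\Phi(a/\sigma)\E[e^{\mathrm ia\cdot V/\sigma}]$. Thus $|g|\le(2\pi\sigma^2)^{-d/2}\|\Phi\|_{L^1}\mathfrak g$. Apply Proposition~\ref{prop:sample} with $\psi(a,z)=\operatorname{Re}(g(a)e^{\mathrm iz/\sigma})$ and $G=K|g|$. By \eqref{eq:tgauss},
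\[
I\le K\sqrt d\,(2\pi\sigma^2)^{-d}\|\Phi\|_{L^1}^2\,\E[(1+\|Z\|_1)^{2m}],
\]
and the expectation is at most $Kd^{2m}$.
\end{proof}

The next theorem needs neither integrability nor a large $\sigma$.

\begin{theorem}\label{thm:general}
Let $\Lambda_2<\infty$, $0<\varepsilon\le1/e$ and $\ell=\log(1/\varepsilon)$. Then $\Ec_N(H)^{1/2}\le\varepsilon\Lambda_2$ in each of the following cases:
\begin{itemize}
\item[(a)] \textup{(C)} holds and $\log N\ge K\ell\log(2+d/\ell)$;
\item[(b)] \textup{(T)} holds and $\log N\ge K\ell\log(2d)$.
\end{itemize}
\end{theorem}

The proof uses two lemmas. Put $\xi=X+\sigma Z$. Let $\bar\phi$ be the density of $\xi_1$ and $\Lc(z,u)=\phi_\sigma(u-z)/\bar\phi(u)$. Since $\bar\phi(u)\ge\phi_\sigma(|u|+M)$,
\begin{equation}\label{eq:L}
|\Lc(z,u)|\le Ke^{K|u|}\qquad\text{for }u\in\R\text{ and complex }|z|\le eM .
\end{equation}
So all moments of $\Lc(z,\xi_1)$ are bounded uniformly in such $z$. In particular, if $\Lambda_2<\infty$, then $H(x)=\E[\Phi(\xi+U)\prod_i\Lc(x_i,\xi_i)]$ is well defined and bounded on $Q$.

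Let $e_0=1,e_1,e_2,\dots$ be the orthonormal Legendre polynomials for the uniform distribution on $[-M,M]$. Put $e_\alpha(x)=\prod_ie_{\alpha_i}(x_i)$ and
\[
c_\alpha=\int He_\alpha\,d\mu,\qquad H_S=\sum_{\supp\alpha=S}c_\alpha e_\alpha,\qquad D_j=\sum_{|S|=j}\|H_S\|_\mu^2 .
\]
The functions $H_S$, $S\subset\{1,\dots,d\}$, form the ANOVA decomposition of $H$ \citep{ES}, and $D_j$ measures the interactions of order $j$.

\begin{lemma}\label{lem:legendre}
There is $\kappa\in(0,1)$, depending only on $M$ and $\sigma$, with $\sum_\alpha e^{\kappa|\alpha|}c_\alpha^2\le\Lambda_2^2$.
\end{lemma}

\begin{proof}
First let $d=1$. Let $\mathcal H=L^2(\bar\phi(u)du)$ and $Pg(z)=\int g(u)\phi_\sigma(u-z)\,du=\E[g(\xi)\Lc(z,\xi)]$. By \eqref{eq:L}, the entire function $Pg$ is bounded by $K\|g\|_{\mathcal H}$ on $|z|\le eM$. Its Taylor polynomial of degree $j-1$ therefore approximates it on $[-M,M]$ within $Ke^{-j}\|g\|_{\mathcal H}$. Hence the coefficients $t_j=\int(Pg)e_j\,d\mu$ satisfy $\sum_je^jt_j^2\le K\|g\|_{\mathcal H}^2$.

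In particular $P\colon\mathcal H\to L^2(\mu)$ is compact, so its norm $\eta$ on the functions of mean zero is attained. We have $\eta<1$, because for non-constant $g$
\[
\|g\|_{\mathcal H}^2-\|Pg\|_\mu^2=\int\operatorname{Var}\big(g(x+\sigma Z)\big)\,\mu(dx)>0 .
\]
Now $P1=1$ and $t_0=\E[g(\xi)]$. H\"older's inequality applied to $g-t_0$ gives
\[
\sum_{j\ge1}e^{\kappa j}t_j^2\le\eta^{2(1-\kappa)}K^\kappa\|g-t_0\|_{\mathcal H}^2\le\|g\|_{\mathcal H}^2-t_0^2
\]
for small $\kappa$. Thus $g\mapsto(e^{\kappa j/2}t_j)_{j\ge0}$ is a contraction from $\mathcal H$ to $\ell^2$.

Its $d$-fold tensor power is again a contraction. Apply it to $\Phi(\cdot+u)$, and average over the law of $U$ using Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:cauchy}
Assume \textup{(C)} and $\Lambda_2<\infty$, and fix $\delta\in(0,1)$. For all $1\le k\le d$,
\begin{equation}\label{eq:master}
\Ec_N(H)\le\sum_{j>k}D_j+\frac{d^{4m}K^k}N\,\Lambda_2^{2\delta}\sum_{j=0}^k\Big(\frac dk\Big)^jD_j^{1-\delta}.
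\end{equation}
In particular, taking $\delta=\frac12$ and using $D_j\le\Lambda_2^2$,
\begin{equation}\label{eq:master2}
\Ec_N(H)\le\sum_{j>k}D_j+\frac{d^{4m}}N\Big(\frac{Kd}k\Big)^k\Lambda_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda=k/d\le1$. For $f\in H^1(\R)$ let $\|f\|_\lambda^2=\frac\lambda2\int|f|^2+\frac1{2\lambda}\int|f'|^2$ and $g_f(a)=\frac\lambda{2\pi}\int f(x)e^{-\mathrm i\lambda ax}dx$. Then $f(x)=\int g_f(a)e^{\mathrm i\lambda ax}da$. For $f\in H^{l+1}(\R)$, Plancherel's identity gives
\begin{equation}\label{eq:planch}
\int a^{2l}\,\frac{|g_f(a)|^2}{\mathfrak c(a)}\,da=\lambda^{-2l}\|f^{(l)}\|_\lambda^2 .
\end{equation}

\textit{Step 1:} We extend each $e_j$ from $[-M,M]$ to a function $f_j$ on $\R$. The function $x\mapsto\exp(-\lambda(|x|-M-2)^+)$ has squared $\lambda$-norm $1+(M+2)\lambda$. Let $f_0$ be its convolution with a fixed smooth probability density supported in $[-1,1]$. Then $f_0=1$ on $[-M-1,M+1]$, and by Young's inequality
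\[
\|f_0\|_\lambda^2\le1+(M+2)\lambda,\qquad\|f_0^{(m)}\|_\lambda\le K .
\]
For $j\ge1$, continue $e_j$ beyond $\pm M$ by its Taylor polynomials of degree $m+1$ at these points. Multiply by a fixed smooth cutoff that equals $1$ on $[-M,M]$ and is supported in $[-M-1,M+1]$. This defines $f_j$. We have $|e_j|\le\sqrt{2j+1}$ on $[-M,M]$, so Markov's inequality for polynomials gives $\|f_j\|_{H^{m+1}}\le Kj^{2m+3}$.

Consider a finite sum $f=t_0f_0+h$ with $h=\sum_{j\ge1}t_jf_j$. By Cauchy-Schwarz, $\|h\|_{H^{m+1}}^2\le K\sum_{j\ge1}j^{4m+8}|t_j|^2$. Since $f_0=1$ on the support of $h$, the cross term in $\|f\|_\lambda^2$ is at most $\lambda|t_0|\int|h|\le\lambda|t_0|^2+K\|h\|_{L^2}^2$. Therefore
\begin{equation}\label{eq:oned}
\|f\|_\lambda^2\le\sum_{j\ge0}\tau_j|t_j|^2,\qquad\|f^{(m)}\|_\lambda^2\le K\sum_{j\ge0}\tau_j|t_j|^2,
\end{equation}
where $\tau_0=1+K\lambda$ and $\tau_j=K\lambda^{-1}j^{4m+8}$ for $j\ge1$.

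\textit{Step 2:} By \eqref{eq:planch} and \eqref{eq:oned}, the map $t\mapsto\sum_jt_jg_{f_j}$ on $\ell^2(\tau)$ has norm at most $1$ into $L^2(da/\mathfrak c)$ and at most $K\lambda^{-m}$ into $L^2(a^{2m}da/\mathfrak c)$. Put
\[
g(a)=\sum_{|\supp\alpha|\le k}c_\alpha\prod_{i=1}^dg_{f_{\alpha_i}}(a_i).
\]
Norms of Hilbert space operators multiply under tensor products. Moreover, $(1+\|a\|_1)^{2m}\le(d+1)^{2m-1}(1+\sum_ia_i^{2m})$, and each term $a_i^{2m}$ affects only one factor. With (C) and $\lambda^{-1}\le d$ we get
\[
I:=\int(1+\|a\|_1)^{2m}\frac{|g(a)|^2}{\pw(a)}\,da\le Kd^{4m}\sum_{|\supp\alpha|\le k}c_\alpha^2\prod_{i=1}^d\tau_{\alpha_i}.
\]
Note that $\tau_0^d\le K^k$. Also $l^{(4m+8)/\delta}\le Ke^{\kappa l}$ for $l\ge1$, so H\"older's inequality and Lemma~\ref{lem:legendre} give
\[
\sum_{|\supp\alpha|=j}c_\alpha^2\prod_{i\in\supp\alpha}\alpha_i^{4m+8}\le K^jD_j^{1-\delta}\Lambda_2^{2\delta}.
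\]
Hence $I\le d^{4m}K^k\Lambda_2^{2\delta}\sum_{j\le k}(d/k)^jD_j^{1-\delta}$.

These estimates also show that the series for $g$ converges in $L^2(da/\pw)$, hence in $L^1(\R^d)$. So $\int g(a)e^{\mathrm i\lambda a\cdot x}da=\sum_{|S|\le k}H_S(x)$ on $Q$. Now apply Proposition~\ref{prop:sample} with $\psi(a,z)=\operatorname{Re}(g(a)e^{\mathrm i\lambda z})$ and $G=|g|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $\Lambda_2=1$.

(a) Take $k=\min(d,\lceil3\ell/\kappa\rceil)$. By Lemma~\ref{lem:legendre}, the first term in \eqref{eq:master2} is at most $e^{-3\ell}\le\varepsilon^2/2$. So $N\ge2\varepsilon^{-2}d^{4m}(Kd/k)^k$ suffices. The claim follows from $k\le4\ell/\kappa$, $d/k\le\max(1,d/\ell)$ and $\log d\le\ell\log(1+d/\ell)$.

(b) Take $k=\lceil3\ell/\kappa\rceil$ and $F=\sum_{|\alpha|\le k}c_\alpha e_\alpha=\sum_{|\alpha|\le k}p_\alpha x^\alpha$. Then $\|H-F\|_\mu^2\le\varepsilon^2/2$. There are at most $(d+1)^k$ indices. By the three-term recurrence, the absolute values of the monomial coefficients of $e_j$ sum to at most $K^j$. Hence $\sum|p_\alpha|\le(Kd)^k$.

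Let $\mathrm{He}_\alpha$ be the monic Hermite polynomials. Gaussian integration by parts gives $\E[\mathrm{He}_\alpha(Z)(Z\cdot x)^j]=j!\,x^\alpha$ for $j=|\alpha|$. So Proposition~\ref{prop:sample} applies to $F$ with
\[
\psi(a,z)=\mathfrak g(a)\sum_\alpha p_\alpha\mathrm{He}_\alpha(a)\frac{z^{|\alpha|}}{|\alpha|!},\qquad
G(a)=K^k\mathfrak g(a)\sum_\alpha|p_\alpha\mathrm{He}_\alpha(a)|\frac{(1+\|a\|_1)^{|\alpha|}}{|\alpha|!}.
\]
Gaussian hypercontractivity gives $\|\mathrm{He}_\alpha(Z)\|_{L^4}\le3^{j/2}\sqrt{j!}$. Furthermore,
\[
\|(1+\|Z\|_1)^{j+m}\|_{L^4}\le(4d\sqrt{j+m})^{j+m}\le(Kd)^{j+m}\sqrt{j!}.
\]
With \eqref{eq:tgauss} we obtain $I\le(Kd)^{4k+2m+1}$, and $N\ge KI\varepsilon^{-2}$ suffices.
\end{proof}

\subsection{Bounds for rainbow and basket payoffs}

Let $\rk_i(y)=|\{l:y_l\ge y_i\}|$ be the rank of the $i$-th coordinate of $y$. The vector $X+V$ has no ties almost surely. For $\beta\in(0,1)$ we call $V$ \emph{$\beta$-diversified} if, with $K_{\mathrm D}$ independent of $d$,
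\begin{equation}\label{eq:div}
\E\Big[\prod_{i\in S}\Big(\frac d{\rk_i(X+V)}\Big)^\beta\Big]\le K_{\mathrm D}^{|S|}\qquad\text{for all }S\subset\{1,\dots,d\}.
\end{equation}
Thus no prescribed small group of assets is likely to finish on top. Proposition~\ref{prop:div} gives examples. We consider two types of payoffs, with $r\in\N$ and $c\ge1$ independent of $d$.
\begin{itemize}
\item[(R)] $\Phi(y)$ is a measurable function of the $r$ largest coordinates of $y$ and their positions.
\item[(B)] $\Phi(y)=g(\sum_iw_ie^{y_i})$ with $g$ measurable and $0<w_i\le cw_l$ for all $i,l$. In this case we also assume $U=\sigma Z_0\mathbf 1+U'$, where $Z_0\sim\mathcal N(0,1)$, $Z$ and $U'$ are independent.
\end{itemize}

\begin{theorem}\label{thm:poly}
Assume \textup{(C)}. Let $V$ be $\beta$-diversified, let \textup{(R)} or \textup{(B)} hold, and let $\Lambda_q<\infty$ for some $q>2$. There is $\rr\in(0,\frac12)$, depending only on the constants in these assumptions and on $M,\sigma$, such that for all $d,N\in\N$
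\begin{equation}\label{eq:poly}
\Ec_N(H)^{1/2}\le2d^{2m+1}\Lambda_qN^{-\rr}.
\end{equation}
Moreover, for every $0<\rr<\beta(\frac12-\frac1q)$ there is $K$ such that \eqref{eq:poly} holds whenever $\log N\notin(d/K,Kd)$.
\end{theorem}

\begin{remark}
Type (R) contains calls, puts and digitals on the best asset and spreads between the two best assets. The proof uses (R) and \eqref{eq:div} only to bound the $D_j$, which are unchanged under $x\mapsto-x$. So payoffs on the $r$ worst assets are covered when $-V$ is diversified.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Normalize $\Lambda_q=1$. Fix $0<\beta'<\beta(1-2/q)$ and define $t\in(\frac12,1-\frac1q)$ by $\beta(2t-1)=\beta'$. Let $1\le j\le d$. In Steps 1 and 2 we find numbers $P_S\in[0,1]$, for $|S|=j$, with
\begin{equation}\label{eq:three}
\|H_S\|_{L^\infty(\mu)}\le K^jP_S^t,\qquad\sum_{|S|=j}P_S\le K^j,\qquad P_S\le K^j(j/d)^{\beta j}.
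\end{equation}
These bounds imply
\begin{equation}\label{eq:decay}
D_j\le K^j\max_SP_S^{2t-1}\sum_SP_S\le K^j(j/d)^{\beta'j}.
\end{equation}
We use the formula $H_S=\prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i\,H$, where $E_i$ averages over $x_i\in[-M,M]$.

\textit{Step 1: type (R).} Let $P_S$ be the probability that $\rk_i(X+V)<j+r$ for all $i\in S$. Then $\sum_SP_S\le\binom{j+r-1}j\le K^j$. The last bound in \eqref{eq:three} follows from \eqref{eq:div} and Markov's inequality.

Let $\xi'$ be an independent copy of $\xi$. For $J\subset S$ let $y^J$ be $\xi+U$ with $\xi_i$ replaced by $\xi_i'$ for $i\in J$. Each $y^J$ has the law of $X+V$. Put $\Delta=\sum_{J\subset S}(-1)^{|J|}\Phi(y^J)$. Multiplying by $\Lc(x_i,\xi_i)$ changes the law of $\xi_i$ to $\mathcal N(x_i,\sigma^2)$, so
\begin{equation}\label{eq:HS}
H_S(x)=\E\Big[\Delta\prod_{i\in S}\Lc(x_i,\xi_i)\Big].
\end{equation}
Let $y^+$ be the coordinatewise maximum of the $y^J$. It is itself one of the $y^J$. Suppose $\rk_i(y^+)\ge j+r$ for some $i\in S$. Then at least $r$ coordinates outside $S$ exceed $y_i^+$, and these coordinates are the same in all $y^J$. So coordinate $i$ is never among the $r$ largest. The terms $J$ and $J\cup\{i\}$, $i\notin J$, then cancel and $\Delta=0$.

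A union bound over the $2^j$ candidates for $y^+$ gives $\P(\Delta\ne0)\le2^jP_S$. Also $\|\Delta\|_{L^q}\le2^j$. Apply H\"older's inequality in \eqref{eq:HS} to $\Delta$, the indicator of $\{\Delta\neq0\}$ and the product, with exponents $q$, $1/t$ and $(1-t-1/q)^{-1}$. By \eqref{eq:L} and independence, the norm of the product is at most $K^j$. This proves \eqref{eq:three}.

\textit{Step 2: type (B).} Write $b(y)=\sum_iw_ie^{y_i}$ and
\[
\vartheta(z)=\int g(e^u)\phi_\sigma(u-z)\,du,\qquad\Theta(z)=\E[|g(e^{z+\sigma Z_0})|^q]^{1/q}.
\]
The vector $y^*=\xi+U'$ has the same ranks as $X+V$, and $\E[\Theta(\log b(y^*))^q]=1$. By H\"older's inequality, $\vartheta$ is entire and $|\vartheta(z+z')|\le K\Theta(z)$ for real $z$ and complex $|z'|\le1$. Put $\tilde\Phi=\vartheta\circ\log b$, so that $H(x)=\E[\tilde\Phi(x+\sigma Z+U')]$.

Let $\partial_S=\prod_{i\in S}\partial_i$. Then $\partial_S\tilde\Phi(y)=(\vartheta\circ\log)^{(j)}(b(y))\prod_{i\in S}w_ie^{y_i}$. Cauchy's estimate on the disc of radius $b(y)/2$ around $b(y)$ gives
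\[
|\partial_S\tilde\Phi(y)|\le K2^j\,\Theta(\log b(y))\,p_S(y),\qquad p_S(y)=j!\prod_{i\in S}\frac{w_ie^{y_i}}{b(y)} .
\]
The multinomial theorem shows $\sum_{|S|=j}p_S\le1$. Since $w_ie^{y_i}/b(y)\le c/\rk_i(y)$, we also have $p_S\le p_S^\beta\le\prod_{i\in S}(cj/\rk_i)^\beta$. Hence $P_S=\E[p_S(y^*)]$ satisfies the last two bounds in \eqref{eq:three}.

For smooth $F$, the component $F_S(x)$ is an average of mixed differences of $F$ in the directions $S$, so $|F_S(x)|\le(2M)^j\int|\partial_SF|\,d\mu$. Apply this to $\tilde\Phi(\cdot+\sigma Z+U')$ and take expectations. As $p_S\le1$,
\[
\|H_S\|_{L^\infty(\mu)}\le K^j\E\big[\Theta(\log b(y^*))\,p_S(y^*)\big]\le K^jP_S^{1-1/q}\le K^jP_S^t .
\]

\textit{Step 3: a rate for all $N$.} Let $h(j)=j\log(ed/j)$ and $h(0)=0$. On $[0,d]$ this function is increasing and $h(j)\ge j$. We have $D_j\le K^je^{-\beta'h(j)}$ by \eqref{eq:decay}, and $D_j\le e^{-\kappa j}$ by Lemma~\ref{lem:legendre}. A geometric mean with sufficiently small weight on the first bound gives $D_j\le e^{-\beta_0h(j)}$ for some $\beta_0\in(0,1)$. By \eqref{eq:master2} there is a constant $K_1\ge1$ with
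\begin{equation}\label{eq:balance}
\Ec_N(H)\le\sum_{j=k+1}^de^{-\beta_0h(j)}+d^{4m}e^{K_1h(k)}/N,\qquad1\le k\le d .
\end{equation}
Let $\rr=\beta_0/(4K_1)$, and let $k\in\{0,\dots,d\}$ be maximal with $2K_1h(k)\le\log N$. If $k\ge1$, then \eqref{eq:balance} is at most $2d^{4m}N^{-2\rr}$. If $k=0$, then $N^{2\rr}\le ed$ and $W=0$ gives \eqref{eq:poly}.

\textit{Step 4: the improved rate.} Given $\rr<\beta(\frac12-\frac1q)$, choose $\beta'>2\rr$ and $\delta=(\beta'-2\rr)/3$. If $\log N\ge K_1d/(1-2\rr)$, take $k=d$ in \eqref{eq:balance}.

For small $N$, choose $\theta\in(0,1)$ such that $K^j\le e^{\delta h(j)}$ for $j\le\theta d$. Here $K$ is the larger of the constants in \eqref{eq:master} and in $D_j\le K^je^{-\beta'h(j)}$. Suppose $\log N\le\kappa\theta d$, and let $k$ be maximal with $h(k)\le\log N$. Then $k\le\theta d$. The case $k=0$ is handled by $W=0$ as before. We have $D_j\le e^{-(\beta'-\delta)h(j)}$ for $j\le\theta d$, and $D_j\le e^{-\kappa j}\le1/N$ for $j>\theta d$. Since $(d/k)^j\le e^{h(j)}\le N$ for $j\le k$, \eqref{eq:master} yields
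\[
\Ec_N(H)\le dN^{-(\beta'-\delta)}+d^{4m}N^{\delta-1}(d+1)N^{1-\beta'+2\delta}\le3d^{4m+1}N^{-2\rr}.\qedhere
\]
\end{proof}

\subsection{Bounds for non-degenerate L\'evy models}

For each $d$ let $L^d$ be a L\'evy process in $\R^d$ with triplet $(\Sigma^d,\gamma^d,\nu^d_{\mathrm L})$, and let $\varphi_d\colon(0,\infty)^d\to\R$ be measurable. In log-prices the associated Kolmogorov equation reads
\[
\partial_tv=\tfrac12\operatorname{tr}(\Sigma^d\nabla^2v)+\gamma^d\cdot\nabla v+\int\big[v(t,x+y)-v(t,x)-1_{\{\|y\|\le1\}}\,y\cdot\nabla v\big]\,\nu^d_{\mathrm L}(dy),
\]
with $v(0,\cdot)=\varphi_d\circ\exp$. For $\nu^d_{\mathrm L}=0$ this is the Black-Scholes equation. We work with the Feynman-Kac solution $v(t,x)=u_d(t,\exp(x))=\E[\varphi_d(\exp(x+L_t^d))]$. In the setting of \citet[Proposition~3.9]{Gonon} it is the classical solution. Put
\[
H_d=u_d(T,\exp(\cdot)),\qquad\Lambda_{q,d}=\E[|\varphi_d(\exp(X+L_T^d))|^q]^{1/q}.
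\]

\begin{theorem}\label{thm:main}
Let $c,C,M,T>0$ and $p\ge0$. Suppose $\frac12\xi\cdot\Sigma^d\xi\ge C\|\xi\|^2$ for all $d$ and $\xi\in\R^d$. The following statements hold for all $d,N\in\N$, with positive constants $C_0,\mathfrak p,\rr,K$ independent of $d$, $N$ and $\varepsilon$.
\begin{itemize}
\item[(i)] Assume \textup{(T)}, $\|\varphi_d\circ\exp\|_{L^1}\le cd^p$ and $CT\ge1/(4\pi)$. Then some $\sigma(A,B)$-measurable $W$ satisfies
\[
\E\big[\sup_Q|H_W-H_d|\big]\le C_0d^{\mathfrak p}N^{-1/2}.
\]
The same bound holds for $\Ec_N(H_d;\mu')^{1/2}$, for every probability measure $\mu'$ on $Q$.
\item[(ii)] Assume \textup{(C)} and $\Lambda_{2,d}<\infty$. For $\varepsilon=e^{-\ell}\le1/e$,
\[
\Ec_N(H_d)^{1/2}\le\varepsilon\Lambda_{2,d}\qquad\text{whenever }\log N\ge K\ell\log(2+d/\ell).
\]
With \textup{(T)} in place of \textup{(C)}, this holds whenever $\log N\ge K\ell\log(2d)$.
\item[(iii)] Assume \textup{(C)}, that $L_T^d$ is $\beta$-diversified, and that $\Lambda_{q,d}\le cd^p$ for some $q>2$. Let $\varphi_d$ depend only on the $r$ highest prices and their positions, with $r$ fixed. Alternatively, let $\varphi_d(s)=g_d(w^d\cdot s)$ with $0<w_i^d\le cw_l^d$ for all $i,l$, and suppose $\frac12\xi\cdot\Sigma^d\xi\ge C(\|\xi\|^2+(\xi\cdot\mathbf 1)^2)$. Then
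\[
\Ec_N(H_d)^{1/2}\le C_0d^{\mathfrak p}N^{-\rr}.
\]
Every $\rr<\beta(\frac12-\frac1q)$ is admissible if $\log N\notin(d/K,Kd)$, where $K$ then depends on $\rr$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) contains \citet[Theorem~3.6]{Gonon}. Parts (ii) and (iii) put no condition on $CT$. The moment condition in (iii) holds, for suitable constants, if $|\varphi_d(s)|\le cd^p(1+\|s\|^p)$ and $\sup_{d,i}\E[e^{aL^d_{T,i}}]<\infty$ for every $a>0$. We do not claim that the exponent $\rr$ obtained for all $N$ is optimal.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\sigma^2=2CT$. The matrix $T\Sigma^d-\sigma^2\mathrm I_d$ is positive semidefinite. By the L\'evy-Khintchine formula, $L_T^d$ has the law of $\sigma Z+U$ with $U$ independent of $Z$. In the basket case we can split off $\sigma Z_0\mathbf 1$ in the same way. Apply Theorems~\ref{thm:L1}, \ref{thm:general} and \ref{thm:poly} to $\Phi=\varphi_d\circ\exp$. In (i) we have $2\pi\sigma^2=4\pi CT\ge1$.
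\end{proof}

We now verify the diversification condition for two classes of models.

\begin{proposition}\label{prop:div}
Fix $c\ge1$.
\begin{itemize}
\item[(a)] Suppose $\{1,\dots,d\}$ is partitioned into sectors of size at least $d/c$, and the law of $V$ is invariant under permutations within sectors. Then $V$ is $\beta$-diversified for every $\beta<1$.
\item[(b)] Suppose $V=\zeta\mathbf 1+V'$, where $\zeta$ is any real random variable and $V'\sim\mathcal N(b,\Gamma)$ with $\|b\|_\infty\le c$ and $\sigma^2\mathrm I_d\preceq\Gamma\preceq c\,\mathrm I_d$. Then $V$ is $\beta$-diversified with $\beta=\sigma^2/(32c)$.
\end{itemize}
\end{proposition}

\begin{remark}
Case (a) applies to $L_T^d$ whenever the triplet has the stated symmetry, whatever the jumps. Case (b) allows unequal volatilities and correlations, together with a market factor that may jump. Both classes are closed under $V\mapsto-V$.
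\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:div}]
(a) The rank of an asset is at least its rank within its sector. The rankings within the sectors are independent uniform permutations. Consider a sector of size $d'$ that contains $j$ elements of $S$. By Maclaurin's inequality it contributes to \eqref{eq:div} a factor of at most
\[
\Big(\frac1{d'}\sum_{l=1}^{d'}(d/l)^\beta\Big)^j\le\Big(\frac c{1-\beta}\Big)^j .
\]

(b) The ranks are those of $y=X+V'$. In law, $y=\sigma Z+y'$ with $y'$ independent of $Z$. Each of $y,y'$ is the sum of a vector with entries bounded by $M+c$ and a centred Gaussian vector with covariance at most $c\,\mathrm I_d$. Hence, for all $S$,
\begin{equation}\label{eq:subg}
\E\Big[\exp\Big(\frac1{8c}\sum_{i\in S}y_i^2\Big)\Big]\le K^{|S|},
\end{equation}
and likewise for $y'$. So $\|y'\|^2\le Kd$ with probability at least $1-e^{-d}$. In that case at least $d/2$ coordinates of $y'$ exceed a constant $-K_1$.

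Fix $S$ with $|S|=j\ge1$. For integers $j\le l\le d/64$ define $z_l\ge0$ by $\P(Z_1\ge z_l)=4\sqrt{l/d}$. Given $y'$ as above, the number of $i$ with $y_i\ge\sigma z_l-K_1$ dominates a binomial variable with mean at least $2\sqrt{ld}\ge2l$. By Chernoff's bound, this number is less than $l$ with probability at most $e^{-\sqrt{ld}/4}$. Let $\Omega_0$ be the event that it is at least $l$ for all these $l$. Then
\[
\P(\Omega_0^c)\le e^{-d}+de^{-\sqrt{jd}/4}\le Ke^{-\sqrt{jd}/8}.
\]

Put $l_i=\max(\rk_i(y),j)$. On $\Omega_0$, if $l_i\le d/64$, then $y_i\ge\sigma z_{l_i}-K_1$. Since $\P(Z_1\ge z)\ge e^{-z^2}/K$ for $z\ge0$, this gives $d/l_i\le K\exp(4y_i^2/\sigma^2)$. The same bound is trivial if $l_i>d/64$. The ranks are distinct, so $\prod_{i\in S}l_i/\rk_i\le j^j/j!\le e^j$. Thus on $\Omega_0$
\[
\prod_{i\in S}\frac d{\rk_i(y)}\le K^j\exp\Big(\frac4{\sigma^2}\sum_{i\in S}y_i^2\Big).
\]
On $\Omega_0^c$ the left side is at most $d^j/j!\le(ed/j)^j\le e^{2\sqrt{jd}}$. Raise both bounds to the power $\beta=\sigma^2/(32c)\le1/16$ and use \eqref{eq:subg}.
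\end{proof}

\subsection{Lower bounds}

We first show that parts (i) and (ii) of Theorem~\ref{thm:main} are sharp. The output weights are unrestricted throughout this subsection.

\begin{proposition}\label{prop:lower}
Let $C,M,T>0$ and let $L^d$ have triplet $(2C\,\mathrm I_d,0,0)$. Let the hidden weights have any joint distribution.
\begin{itemize}
\item[(i)] If $CT<1/(4\pi)$, there are smooth bounded payoffs with $\|\varphi_d\circ\exp\|_{L^1}=1$ such that every network with $N$ nodes satisfies $\sup_Q|H_W-H_d|\ge K^{-1}e^{d/K}N^{-5/2}$.
\item[(ii)] Let $\varepsilon=e^{-\ell}$ with $\ell\ge K$. If $\E[\inf_W\|H_W-H_d\|_\mu^2]\le\varepsilon^2$ for every smooth payoff with $|\varphi_d|\le1$, then $\log N\ge K^{-1}\ell\log(2+d/\ell)$.
\end{itemize}
\end{proposition}

\begin{proof}
Here $L_T^d$ has the law of $\sigma Z$ with $\sigma^2=2CT$. We use two facts. First, if $\chi_S$ are orthonormal and $\Pi$ is an orthogonal projection of rank at most $N$, then
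\begin{equation}\label{eq:bessel}
\sum_S\|\Pi\chi_S\|^2\le N .
\end{equation}
Second, on a line a network is piecewise affine with at most $N$ breakpoints. Let $f\in C^2(J)$ satisfy $|f''|\ge a$ on an interval $J$. The network is affine on a subinterval of length $3h$, where $h=|J|/(3N+3)$. Its second differences with step $h$ vanish there, while those of $f$ have modulus at least $ah^2$. So the error in $L^2(J)$ is at least $ah^{5/2}/4$.

(i) Let $\varphi_d\circ\exp$ be the density of $\mathcal N(0,\tau^2\mathrm I_d)$, where $\tau>0$ and $2\pi(\sigma^2+\tau^2)<1$. On a coordinate axis, $H_d$ is $(2\pi(\sigma^2+\tau^2))^{-d/2}$ times a fixed Gaussian function. The second fact gives the claim.

(ii) The functions $\chi_S(x)=\prod_{i\in S}\sqrt2\sin(\pi x_i/M)$ with $|S|=k$ are orthonormal in $L^2(\mu)$. The choice $\varphi_d\circ\exp=2^{-k/2}\chi_S$ gives $H_d=a^k\chi_S$, where $a=2^{-1/2}e^{-\pi^2\sigma^2/(2M^2)}$. Averaging over $S$ and using \eqref{eq:bessel} yields $\varepsilon^2\ge a^{2k}(1-N/\binom dk)$.

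Suppose $\ell\le d$, and take $k=\lfloor\ell/\max(4,2\log(1/a))\rfloor$. Then $a^{2k}\ge\varepsilon\ge2\varepsilon^2$. Hence $2N\ge\binom dk\ge(4d/\ell)^k\ge(2+d/\ell)^k$. If $\ell>d$, take $k=1$ and apply the second fact on lines parallel to the relevant axis. This gives $N\ge\varepsilon^{-2/5}/K$. In both cases the claim follows for $\ell$ larger than a constant.
\end{proof}

\begin{remark}\label{rem:design}
Theorem~\ref{thm:main}(ii) does not extend to arbitrary input distributions, and so not to the uniform norm. For small $\theta>0$ the Gilbert-Varshamov bound gives a set $\mathcal C\subset\{\pm M\}^d$ of $2^{\lfloor\theta d\rfloor}$ points with mutual distances at least $M\sqrt d$. For $x\in\mathcal C$, the point $x+\sigma Z$ leaves the Voronoi cell of $x$ with probability at most $|\mathcal C|e^{-M^2d/(8\sigma^2)}=o(1)$. Assign to the cells the signs in a row of a Hadamard matrix. The resulting $|\mathcal C|$ prices are within $o(1)$ of an orthonormal basis for the uniform distribution on $\mathcal C$. By \eqref{eq:bessel}, accuracy $1/2$ for all of them requires $N\ge|\mathcal C|/2$ when $d$ is large.
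\end{remark}

The next theorem shows that (C) cannot be replaced by (T) in Theorem~\ref{thm:main}(iii).

\begin{theorem}\label{thm:rot}
Let $\sigma>0$. Let $\zeta$ be independent of $Z$, with a fixed law satisfying $\E[e^\zeta]<\infty$, and let
\[
H_d(x)=\E\Big[\big(\max_{i\le d}e^{x_i+\sigma Z_i+\zeta}-1\big)^+\Big].
\]
Suppose $(OA_i,B_i)_{i\le N}$ has the same law for all orthogonal matrices $O$. Then for every $p>0$ there is $d_0$ such that
\[
\E\big[\inf_W\|H_W-H_d\|_\mu^2\big]^{1/2}>d^{-2}\qquad\text{for all }d\ge d_0\text{ and }N\le d^p .
\]
This holds for every continuous activation function.
\end{theorem}

\begin{proof}
We rotate only a few coordinates at a time. Fix an odd $r\ge3$. Choose an orthogonal $r\times r$ matrix $R$ with first row $r^{-1/2}(1,\dots,1)$. Since $r$ is odd, we can change the signs of the other rows so that $\prod_lR_{il}\ge0$ for every $i$. For $|S|=r$ let $R_S$ act as $R$ on the coordinates in $S$ and as the identity on the others. Put $\delta=M/\sqrt r$ and
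\[
Q_S=\{x\in Q:|x_i|\le\delta\text{ for }i\in S\},\qquad\chi_S(x)=1_{Q_S}(x)\prod_{i\in S}\sign(x_i).
\]
Then $R_SQ_S\subset Q$. By symmetry, $b_d=\int H_d(R_Sx)\chi_S(x)\,\mu(dx)$ does not depend on $S$. Constants in this proof may depend on $r$ and on the law of $\zeta$.

\textit{Step 1:} We show $b_d\ge d^{-1-o(1)}$. Let $F$ be the distribution function of $\mathcal N(0,\sigma^2)$ and $\bar F(t)=\frac1{2M}\int_{-M}^MF(t-x)\,dx$. Let $g(t)=\E[(e^{t+\zeta}-1)^+]$. Then $g(-\infty)=0$, $g'\ge0$, and $g'\ge1$ for large $t$. From $H_d(x)=\int g'(t)(1-\prod_iF(t-x_i))\,dt$ and $\int\chi_S\,d\mu=0$ we get
\[
b_d=\int_\R g'(t)\bar F(t)^{d-r}J(t)\,dt,\qquad J(t)=(2M)^{-r}\int_{[-\delta,\delta]^r}\Psi_t(y)\prod_l\sign(y_l)\,dy,
\]
where $\Psi_t(y)=-\prod_{i=1}^rF(t-(Ry)_i)$. Clearly $|J|\le1$. Integration by parts in each variable gives
\[
J(t)=(2M)^{-r}\int_{[-\delta,\delta]^r}\partial_1\cdots\partial_r\Psi_t(y)\prod_l(\delta-|y_l|)\,dy .
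\]
The terms in which all $r$ derivatives fall on the same factor sum to
\[
\sum_{i=1}^r\Big(\prod_lR_{il}\Big)\,\phi_\sigma^{(r-1)}(t-(Ry)_i)\prod_{i'\ne i}F(t-(Ry)_{i'}).
\]
As $r-1$ is even, all summands are non-negative for large $t$, and the first is at least $\exp(-t^2/(2\sigma^2)-Kt)$. Every other term of the derivative contains two differentiated factors, so it has modulus at most $\exp(-t^2/\sigma^2+Kt)$. Hence there is $t_0$ with $J(t)\ge\exp(-t^2/(2\sigma^2)-Kt)$ for $t\ge t_0$.

Let $t_d=M+\sigma\sqrt{2\log d}$. For $t\ge t_d$ we have $\bar F(t)\ge1-1/d$, so $\bar F(t)^{d-r}\ge1/4$. The interval $[t_d,t_d+1]$ therefore contributes at least $d^{-1-o(1)}$ to $b_d$. The rest of $[t_0,\infty)$ contributes a non-negative amount. The contribution of $(-\infty,t_0)$ has modulus at most $g(t_0)\bar F(t_0)^{d-r}$, which is exponentially small in $d$.

\textit{Step 2:} Suppose the error in the statement is at most $\varepsilon=d^{-2}$. Let $W(A,B)$ be the least squares coefficients of minimal norm, and put
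\[
f_S(x)=\sum_{i=1}^NW_i(R_SA,B)\,\varrho(A_i\cdot x+B_i),\qquad R_SA=(R_SA_1,\dots,R_SA_N).
\]
All $f_S$ lie in the span of the same $N$ features. Since $A_i\cdot x=R_SA_i\cdot R_Sx$, the random function $f_S$ has the law of $H_{W(A,B)}\circ R_S$. The map $R_S$ preserves volume and sends $Q_S$ into $Q$. Using also $\sup_QH_d\le Kd$, we obtain
\begin{equation}\label{eq:rotated}
\E[\|(f_S-H_d\circ R_S)1_{Q_S}\|_\mu^2]\le\varepsilon^2,\qquad\E[\|f_S1_{Q_S}\|_\mu^2]\le Kd^2 .
\end{equation}

Fix the features and condition $\mu$ on $(|x_1|,\dots,|x_d|)$. The signs of the $x_i$ are then independent and uniform, each $1_{Q_S}$ is constant, and the non-zero $\chi_S$ are orthonormal. Let $\Pi$ be the projection onto the span of the features in this conditional $L^2$-space. By \eqref{eq:bessel},
\[
\sum_S\langle f_S,\chi_S\rangle=\sum_S\langle f_S1_{Q_S},\Pi\chi_S\rangle\le\sqrt N\Big(\sum_S\|f_S1_{Q_S}\|^2\Big)^{1/2}.
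\]
Average over the $|x_i|$ and the features. Jensen's inequality and \eqref{eq:rotated} give
\[
\binom dr(b_d-\varepsilon)\le Kd\,\sqrt N\binom dr^{1/2}.
\]
By Step 1, $b_d-\varepsilon\ge d^{-2}$ for large $d$. So $N\ge K^{-1}d^{-6}\binom dr$. It remains to choose $r>p+6$.
\end{proof}

\section{Learning by random neural networks}\label{sec:learn}

\subsection{Formulation of the learning problem}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ and independent of $(A,B)$. Suppose $X_1$ has law $\mu'$ on $Q$, $\E[Y_1^2]<\infty$ and $\E[Y_1|X_1]=H(X_1)$. Put $v^2=\E[(Y_1-H(X_1))^2]$. The labels may be noisy observations of the price or simulated payoffs. The \emph{prediction error} of trained weights $W$ is $\E[\|H_W-H\|_{\mu'}^2]^{1/2}$.

\subsection{Regression}
Suppose $|H|\le L$ on $Q$ and $\operatorname{Var}(Y_1|X_1)\le L^2$. Let $\hat f$ be the least squares estimator over a linear space $\mathcal F$ of dimension at most $N$, clipped at $\pm L$. By \citet[Theorem~11.3]{GKKW}, its squared prediction error is at most $KL^2(1+\log n)N/n+8\inf_{f\in\mathcal F}\|f-H\|_{\mu'}^2$ with an absolute constant $K$. As in \citet[Theorem~4.1]{Gonon}, we condition on $(A,B)$ and let $\mathcal F$ be the span of the features. This gives
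\begin{equation}\label{eq:ols}
\E[\|\hat f-H\|_{\mu'}^2]\le8\,\Ec_N(H;\mu')+KL^2(1+\log n)N/n .
\end{equation}

\subsection{Stochastic gradient descent}
Cauchy weights have no finite mean, so we normalize the features. Let $\mathbf X^t\in[0,1]^N$ have entries $\varrho(A_i\cdot X_t+B_i)/\omega_i$. Starting from $w_1=0$, set
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\frac1n(w_t\cdot\mathbf X^t-Y_t)\mathbf X^t,\qquad\overline W_i=\frac1{n\omega_i}\sum_{t=1}^nw_{t,i}.
\end{equation}
This takes $O(nNd)$ operations and uses no knowledge of the model or the payoff. The analysis is the classical one for online least squares, cf.\ \citet{CLW}.

\begin{proposition}\label{prop:sgd}
If $n\ge2N$, then $\E[\|H_{\overline W}-H\|_{\mu'}^2]\le2\,\Ec_N(H;\mu')+2v^2N/n$.
\end{proposition}

\begin{proof}
Condition on $(A,B)$, fix $W$ and put $w^*=(\omega_iW_i)_{i\le N}$. Let $f_t$ be the network with output weights $w_{t,i}/\omega_i$. Since $\|\mathbf X^t\|^2\le N$,
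\[
\E[\|w_{t+1}-w^*\|^2\,|\,w_t]\le\|w_t-w^*\|^2-\frac2n\langle f_t-H,f_t-H_W\rangle_{\mu'}+\frac N{n^2}\big(\|f_t-H\|_{\mu'}^2+v^2\big).
\]
We have $2\langle f_t-H,f_t-H_W\rangle_{\mu'}\ge\|f_t-H\|_{\mu'}^2-\|H_W-H\|_{\mu'}^2$ and $N/n\le1/2$. Summing over $t$ gives
\[
\frac1{2n}\sum_{t=1}^n\E[\|f_t-H\|_{\mu'}^2]\le\|w^*\|^2+\|H_W-H\|_{\mu'}^2+\frac{v^2N}n .
\]
Now use convexity, average over $(A,B)$ and take the infimum over $W$.
\end{proof}

\section{Learning Black-Scholes type PDEs}\label{sec:pde}

\subsection{Learning error bounds}

Let the regression function be $H_d=u_d(T,\exp(\cdot))$, and train the network by \eqref{eq:sgd}.

\begin{corollary}\label{cor:learn}
Suppose $v\le cd^p$ and $n\ge2N$. There are constants $C_1,\mathfrak q$, independent of $d,N,n$, such that the following holds in the three cases of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] For every input distribution on $Q$, the prediction error is at most $C_1d^{\mathfrak q}(N^{-1/2}+\sqrt{N/n})$.
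\item[(ii)] If $\mu'=\mu$, $N$ is as in Theorem~\ref{thm:main}(ii) and $n\ge2N\varepsilon^{-2}$, then the prediction error is at most $2\varepsilon\max(\Lambda_{2,d},v)$.
\item[(iii)] If $d\mu'/d\mu\le cd^p$, then the prediction error is at most $C_1d^{\mathfrak q}(N^{-\rr}+\sqrt{N/n})$.
\end{itemize}
In cases (i) and (iii), the numbers of nodes, samples and operations needed for accuracy $\varepsilon$ are polynomial in $d$ and $1/\varepsilon$.
\end{corollary}

\begin{proof}
Insert Theorem~\ref{thm:main} into Proposition~\ref{prop:sgd}. In (iii) use $\Ec_N(H_d;\mu')\le\max(1,cd^p)\,\Ec_N(H_d)$. For the last statement take $n=2N^2$.
\end{proof}

\subsection{The max-call example}

The experiment in \citet[Section~5.3]{Gonon} uses $\varphi_d(s)=(\max_is_i-1)^+$, $T=M=1$ and uniform inputs. All volatilities and correlations equal $0.2$. Thus $L_T^d$ has the law of $\sigma Z+\zeta\mathbf 1$ with $\sigma^2=0.032$ and an independent $\zeta\sim\mathcal N(-0.02,0.008)$. The payoff is not integrable, and $CT=0.016$ lies far below the threshold in \eqref{eq:old}.

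The multivariate $t$-distribution used in the experiment is rotation invariant. By Theorem~\ref{thm:rot}, the network satisfies no bound $C_0d^{\mathfrak p}N^{-\rr}$ with $\rr>0$, however its output weights are trained. This statement concerns large $d$, so it does not conflict with the observations at $d=50$. It applies to the unclipped network, which is the one used there.

With Cauchy weights the polynomial bound holds. The payoff is of type (R) with $r=1$. For every $q$ we have $\Lambda_{q,d}\le Kd$, with $K$ depending on $q$. By Proposition~\ref{prop:div}(a) the model is $\beta$-diversified for every $\beta<1$. Corollary~\ref{cor:learn}(iii) therefore shows that the price is learnt without the curse of dimensionality. Moreover, for every $\delta>0$ there are $C_1,\mathfrak q,K$ such that the prediction error is at most
\[
C_1d^{\mathfrak q}\big(N^{-1/2+\delta}+\sqrt{N/n}\big)\qquad\text{whenever }n\ge2N\text{ and }\log N\notin(d/K,Kd).
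\]
The same upper bounds hold in this model for calls, puts and digitals on an equally weighted basket.

\end{document}
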